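# Stable sets, 0/1 polytopes and the corner rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campêlo and Cornuéjols showed that one round of corner cuts on the edge formulation of the stable set problem yields only the odd cycle inequalities. We study the later rounds, where a basis may be infeasible and may use any inequality implied by the previous round, redundant or not. Under this convention, the second round gives the stable set polytope of every graph. It needs only $n$ bases, which can be written down in polynomial time. In contrast, stable sets in 3-uniform hypergraphs can require $n^{1/10-o(1)}$ rounds. We also determine the worst case over all rational polytopes in $[0,1]^n$, which is $(1+o(1))\,n/\log_2 n$ rounds.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and $n\ge2$. Its stable sets, identified with their incidence vectors, are the integer points of the edge formulation
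$$\mathrm{FRAC}(G)=\{x\in[0,1]^n:\ x_u+x_v\le 1,\ uv\in E\}.\tag{1}$$
We write $Q_I=\mathrm{conv}(Q\cap\mathbb Z^n)$ for the integer hull of a set $Q$, and $\mathrm{STAB}(G)$ for the integer hull of (1). We also write $x(S)=\sum_{i\in S}x_i$.

A basis of a rational system of inequalities in $n$ variables selects $n$ inequalities with linearly independent normals, namely those whose slacks are nonbasic. They define a *simplicial cone* $C$ whose apex is the basic solution, feasible or not. The set $C_I$ is Gomory's *corner polyhedron* [12]. Any cut deduced from the tableau using integrality and the signs of the nonbasic variables is valid for $C_I$, however many rows it uses. The strength of corner polyhedra therefore limits that of all such cuts.

Campêlo and Cornuéjols [6] measured this strength for (1). They proved that the intersection of the corner polyhedra of all bases is obtained by adding the odd cycle inequalities, so that it equals the split and Chvátal closures. Cornuéjols, Michini and Nannicini [9] later characterized the bounds given by corner relaxations of (1), following the experiments of Fischetti and Monaci [11]. These works concern a single round. We ask whether corner cuts remain as weak as split cuts when they are iterated, and how many rounds they need.

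As is usual for the Chvátal rank, we let a round use all the inequalities implied by the previous one. For a compact convex set $Q\subseteq[0,1]^n$, this leads to the operator
$$\mathrm{cor}(Q)=\bigcap\{C_I:\ C\supseteq Q\text{ is a rational simplicial cone}\}.\tag{2}$$
The *corner rank* of $Q$ is the least $r$ such that $\mathrm{cor}^r(Q)=Q_I$. If the first round may only use the bases of a given system, as in [6], its result lies between $\mathrm{cor}(Q)$ and $Q$. The number of rounds then exceeds the corner rank by at most one.

**Theorem 1.** *For every graph $G$, $\mathrm{cor}(\mathrm{FRAC}(G))=\mathrm{STAB}(G)$. Hence two rounds of corner cuts lead from the system (1) to the stable set polytope, when the second round may use redundant inequalities and infeasible bases.*

For comparison, (1) can have linear Chvátal rank [7], linear rank for the semidefinite Lovász–Schrijver operator [1], and unbounded split rank [5]. The theorem fails if the second round is restricted to the facets of the first closure. On the other hand, its proof gives an irredundant formulation with $n+1$ inequalities whose corner relaxation at an optimal basis has value equal to the stability number. Both facts are shown in Section 3.

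The situation changes as soon as edges are replaced by triples. A *triple system* is a family $H$ of 3-element subsets of $V$, any two of which share at most one vertex. A set is *stable* if it contains no triple of $H$. The analogue of (1) is
$$P(H)=\{x\in[0,1]^n:\ x(e)\le2,\ e\in H\},$$
which has $O(n^2)$ constraints.

**Theorem 2.** *For infinitely many $n$, there is a triple system $H$ on $n$ vertices such that $P(H)$ has corner rank $\Omega(n^{1/10}/(\log n)^{3/5})$.*

Our last result identifies the worst case, including the leading constant.

**Theorem 3.** *The largest corner rank of a rational polytope in $[0,1]^n$ is $(1+o(1))\,n/\log_2n$.*

The largest split rank in the cube is $n$ [8], and the largest rank is still linear for $t$-dimensional lattice cuts with $t$ fixed [10]. Pokutta and Schulz [16] proved an $\Omega(n/\log n)$ lower bound for an axiomatic class of operators, using polytopes with exponentially many facets. They also constructed an operator of rank $O(n/\log n)$ on polytopes without integer points. Theorem 3 shows that corner cuts achieve this order on all polytopes in the cube.

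Operator (2) is related to the $k$-aggregation closure of Bodur et al. [4], which uses $k$ implied inequalities and also keeps all the non-negativity constraints. For $k=n$ that closure is trivially exact on (1), since one can aggregate the edges at each vertex. The difficulty in Theorem 1 is that a cone has only $n$ inequalities in all. The rank lower bound of [4] in terms of the integrality gap is at most 1 for packing polytopes in the cube when $k=n$. Our proof of Theorem 2 applies to the $n$-aggregation closure as well.

We use some elementary properties of (2). Linearly independent rational inequalities valid for $Q$ can be completed to a simplicial cone with bounds $x_i\ge0$, so $\mathrm{cor}(Q)$ lies in their integer hull. It follows that $Q_I\subseteq\mathrm{cor}(Q)\subseteq Q$. The set $\mathrm{cor}(Q)$ is compact and convex, and the operator preserves inclusion.

Section 2 constructs the cones, and Section 3 deduces Theorem 1. Section 4 treats triple systems. Sections 5 and 6 prove the upper and lower bounds of Theorem 3.

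## 2 The structure of the cone

Kaibel and Weltge [13] found a simplex whose integer points are exactly the 0/1 vectors. In their system, each coordinate equal to 1 forces the next nonzero coordinate to be positive. We start from this idea and add two others. First, the same inequality can also enforce the edges from a vertex to the earlier ones, whose coordinates are already known to be non-negative. Second, the last vertex needs no inequality of its own.

For $x\in\mathbb R^n$, let $\bar x=(x_1,\dots,x_{n-1})$. Let $N_k$ be the set of neighbors of $k$ that are smaller than $k$. Put
$$M=n2^n,\qquad \eta=\frac1{2n\cdot n!\cdot4^n},\qquad t_k(\bar x)=\sum_{i=k+1}^{n-1}2^{-i}x_i ,$$
and define
$$\begin{aligned}
f_0(\bar x)&=t_0(\bar x),\\
f_k(\bar x)&=M(1-x_k)-x(N_k)+t_k(\bar x),\qquad k=1,\dots,n-1,\\
h(x)&=n(1-x_n)-x(N_n).
\end{aligned}$$
The cone is
$$C=\{x\in\mathbb R^n:\ f_k(\bar x)+\eta h(x)\ge0,\ k=0,\dots,n-1\}.\tag{3}$$
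Each coefficient has $O(n\log n)$ bits.

**Lemma 1.** *If $\rho\ge0$ and $f_k(\bar x)\ge-\rho$ for all $k$, then $\|\bar x\|_\infty\le2^n(1+2\rho)$.*

*Proof:* Let $X=\|\bar x\|_\infty$. For $k\ge1$, the inequality $f_k\ge-\rho$ gives
$$x_k\le1+\frac{\rho+(n-1)X}{M}.\tag{4}$$
Thus $x_k\le u$, where $u=1+\rho+2^{-n}X$. Then $f_0\ge-\rho$ gives $2^{-k}x_k\ge-\rho-u$. Together, these bounds imply
$$X\le2^{n-1}(\rho+u)=2^{n-1}(1+2\rho)+X/2.\qquad\square$$

**Lemma 2.** *If $\bar x$ is integral and $f_k(\bar x)\ge0$ for all $k$, then $\bar x$ is a stable set of $G-n$, and $f_k(\bar x)=0$ for some $k$.*

*Proof:* By Lemma 1 and (4) with $\rho=0$, every coordinate is less than 2, and hence at most 1.

Suppose that some coordinate is negative, and let $x_j$ be the first one. Let $k$ be the last index before $j$ with $x_k=1$, or $k=0$ if there is none. The coordinates strictly between $k$ and $j$ vanish, so
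$$t_k(\bar x)\le-2^{-j}+\sum_{i=j+1}^{n-1}2^{-i}<0.$$
The coordinates before $k$ are non-negative, so $f_k(\bar x)\le t_k(\bar x)<0$. This contradiction shows that $\bar x$ is a 0/1 vector.

If $x_k=1$, then $f_k\ge0$ reads $x(N_k)\le t_k(\bar x)<1$. Hence $\bar x$ is stable. Finally, $f_k(\bar x)=0$ when $k$ is the last index with $x_k=1$, or when $k=0$ and $\bar x=0$. □

**Lemma 3.** *The set $C$ is a rational simplicial cone containing $\mathrm{FRAC}(G)$.*

*Proof:* On $\mathrm{FRAC}(G)$ we have $x(N_k)\le n(1-x_k)$ and $t_k\ge0$. So $h$ and all the $f_k$ are non-negative there.

Suppose that the linear parts of the $n$ functions in (3) vanish at a vector $d$. Since $0\in C$, the line spanned by $d$ lies in $C$. Changing the sign of $d$ if necessary, we may assume that $h(\lambda d)\le h(0)$ for all $\lambda\ge0$. Lemma 1 with $\rho=\eta h(0)$ bounds $\lambda\bar d$ for all $\lambda\ge0$, so $\bar d=0$. The linear part of $f_0+\eta h$ at $d$ is then $-\eta nd_n$, so $d=0$. □

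Now we describe the integer points of the cone.

**Lemma 4.** *Every $x\in C\cap\mathbb Z^n$ satisfies one of the following:*

1. *$x$ is a stable set of $G$;*
2. *$x_n<0$ and $\bar x$ is a stable set of $G-n$;*
3. *$x_n<0$ and $x_n\le-n!\,\|\bar x\|_\infty$.*

*Proof:* Let $\rho=\eta h(x)$, and suppose first that $\rho<2^{-(n-1)}$. Each $f_k(\bar x)$ is a multiple of $2^{-(n-1)}$ and is at least $-\rho$, so it is non-negative. By Lemma 2, $\bar x$ is stable and some $f_k(\bar x)$ is zero. The corresponding inequality of (3) gives $h(x)\ge0$. Thus $x_n\le1$, with equality only if $x(N_n)=0$. This is alternative 1 or 2.

Suppose now that $\rho\ge2^{-(n-1)}$, and let $R=4^n\rho\ge1$. Lemma 1 gives $\|\bar x\|_\infty\le2^n(2^{n-1}+2)\rho\le R$. Therefore
$$x_n=1-\frac{x(N_n)}n-\frac{\rho}{n\eta}\le2R-2\,n!\,R\le-n!\,R,$$
which yields alternative 3. □

## 3 The corner closure of the edge formulation

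The integer points of $C$ that are not stable sets do not matter for an objective that gives some weight to the last vertex.

**Lemma 5.** *Let $c\ge0$ satisfy $c(V)\le n!\,c_n$. Then the maximum of $cx$ over $C_I$ equals its maximum over $\mathrm{STAB}(G)$.*

*Proof:* By Lemma 3, $\mathrm{STAB}(G)\subseteq C_I$. In alternative 2 of Lemma 4, $cx$ is at most the weight of the stable set $(\bar x,0)$. In alternative 3, $cx\le n!\,c_n\|\bar x\|_\infty+c_nx_n\le0$. □

For $v\in V$, let $C^v$ be the cone (3) for a numbering in which $v$ comes last. Since $\mathbb R^n_+$ is also a simplicial cone, the next statement is a more precise form of Theorem 1.

**Theorem 4.** *For every graph $G$ with $n\ge2$ vertices,*
$$\mathrm{STAB}(G)=\mathbb R^n_+\cap\bigcap_{v\in V}(C^v)_I .$$

*Proof:* The inclusion from left to right follows from Lemma 3. The polytope $\mathrm{STAB}(G)$ is full-dimensional and down-closed in $\mathbb R^n_+$. So any facet other than a non-negativity constraint has the form $cx\le\delta$ with $c\ge0$.

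Such a facet contains $n$ affinely independent 0/1 points. By Cramer's rule, we can scale $c$ so that its entries are, up to sign, determinants of $\{0,\pm1\}$-matrices of order $n-1$. Then $c$ is integral and $c(V)\le n!$. Choose $v$ with $c_v\ge1$. By Lemma 5, $cx\le\delta$ is valid for $(C^v)_I$. □

**Corollary 1.** *For every 0/1 matrix $A$, the set packing polytope $P=\{x\in[0,1]^n:Ax\le\mathbf 1\}$ and the set partitioning polytope $P'=\{x\in[0,1]^n:Ax=\mathbf 1\}$ have corner rank at most 1.*

*Proof:* Let $G$ be the intersection graph of the columns of $A$. Then $P\subseteq\mathrm{FRAC}(G)$, and both have the same integer points. Hence $\mathrm{cor}(P)=P_I$. Since $P'$ is a face of $P$, we get $\mathrm{cor}(P')\subseteq P'\cap P_I=P'_I$. □

The construction also has a consequence that involves neither redundant inequalities nor infeasible bases.

**Corollary 2.** *The set $\Delta=C\cap\{x_n\ge0\}$ is a simplex whose integer points are the stable sets of $G$. For every $c$ as in Lemma 5, in particular for $c=\mathbf 1$, the basis defining $C$ is feasible and optimal for $\max\{cx:x\in\Delta\}$, and its corner relaxation has the same optimal value as the integer program.*

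*Proof:* Lemmas 3 and 4 identify the integer points of $\Delta$. A rational polyhedron with a finite nonzero number of integer points is bounded. Since $\Delta$ is full-dimensional and has $n+1$ inequalities, it is a simplex, and the apex of $C$ is one of its vertices. By Lemma 5, $cx$ is bounded above on $C_I$, and hence on $C$, which has the same recession cone. So the apex is optimal. The last claim is Lemma 5. □

In particular, the least number of facets of a rational polyhedron whose integer points are the stable sets of $G$ is $n+1$. For the graph without edges, this is due to [13].

To see that redundant inequalities are needed in Theorem 1, take $G=K_n$ with $n\ge8$. By [6], the facets of the first closure are the triangle and non-negativity inequalities. A basis formed from them involves at most $n$ triangles. These make up a graph with at most $3n$ edges, whose chromatic number $\chi$ satisfies $\binom\chi2\le3n$, so $\chi\le1+\sqrt{6n}$. The color classes and the origin lie in the cone. Hence the point $\mathbf 1/(1+\sqrt{6n})$ belongs to all these corner polyhedra, although it violates $x(V)\le1$.

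## 4 The corner rank of triple systems

Both of our lower bounds follow the scheme of Chvátal, Cook and Hartmann [7]. We exhibit a sequence of sets, each contained in the closure of the preceding one.

Let $H$ be a triple system on $n$ vertices, and let $r$ be an integer with $1\le r\le n^{1/10}$. Put
$$\varepsilon=\frac1{8r},\quad J=\Big\lceil\frac{6\ln n}{\varepsilon}\Big\rceil,\quad \kappa=r(2J+2),\quad N=\kappa^2,\quad p_0=\frac{\sqrt\varepsilon}{\kappa\,n^{1/4}}.$$
Since $\kappa=\Theta(r^2\ln n)$, the following hold once $n$ exceeds an absolute constant:
$$Np_0\le1,\qquad \kappa p_0\le\varepsilon,\qquad N\sqrt n\,p_0^2=\varepsilon,\qquad 2N\le n,\qquad \varepsilon p_0\ge8n^{-2}.\tag{5}$$

For a stable set $S$, let $Z(S)$ be the set of vertices that form a triple with two vertices of $S$, and let $U(S)=V\setminus(S\cup Z(S))$. Adding any one vertex of $U(S)$ to $S$ keeps it stable. If $|S|\le\kappa$, then
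$$|S\cup Z(S)|\le\kappa+\binom\kappa2<N.\tag{6}$$
Let $x^{S,q}$ be the vector equal to 1 on $S$, to 0 on $Z(S)$ and to $q$ on $U(S)$. Let $Q(k,q)$ consist of the non-negative vectors dominated by a convex combination of vectors $x^{S,q}$ with $S$ stable and $|S|\le k$. For $q\le1/2$, we have $Q(k,q)\subseteq P(H)$.

We need a Chernoff bound. If $X$ is a sum of independent random variables with values in $[0,\theta]$, then
$$\Pr\big[X>(1+\varepsilon)\mathbb EX+J\theta\big]\le(1+\varepsilon)^{-J}\le n^{-3}.\tag{7}$$
Indeed, for $\theta=1$ this follows from Markov's inequality and $\mathbb E(1+\varepsilon)^X\le e^{\varepsilon\mathbb EX}\le(1+\varepsilon)^{(1+\varepsilon)\mathbb EX}$.

**Lemma 6.** *Let $T_1,\dots,T_n$ be sets of $N$ vertices, and let $H'$ consist of the triples of $H$ contained in some $T_i$. Each triple of $H'$ can be assigned to one of its vertices so that no vertex receives more than $N\sqrt n$ triples.*

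*Proof:* No pair lies in two triples, so $|H'|\le nN^2/6$. Consider a nonempty subfamily in which every covered vertex has degree at least $d$. It covers at least $2d+1$ vertices, and so has at least $2d^2/3$ triples. Hence $d\le N\sqrt n$. We can therefore repeatedly choose a covered vertex of minimum degree, assign its remaining triples to it, and remove them. □

The next proof separates the largest coefficients of each inequality from the others, as in Montgomery-Smith's estimate for Rademacher sums [14]. The small coefficients are handled by (7), and the large ones by deleting a few vertices.

**Lemma 7.** *Let $0\le k\le\kappa-2J-2$ and $p_0/2\le q\le p_0$. If a polyhedron $C$ defined by $n$ inequalities contains $Q(k+2J+2,q)$, then*
$$Q(k,(1-4\varepsilon)q)\subseteq\mathrm{conv}(C\cap\{0,1\}^n).$$

*Proof:* Let the inequalities be $a^ix\le b_i$. Replacing negative coefficients by zero keeps them valid for the down-closed set $Q(k+2J+2,q)$, and strengthens them on the cube. So we may assume $a^i\ge0$, and then $\mathrm{conv}(C\cap\{0,1\}^n)$ is down-closed. Fix a stable set $S$ with $|S|\le k$, and put $U=U(S)$. It suffices to construct a random set $R\subseteq U$ such that $S\cup R$ always lies in $C$ and $\Pr[v\in R]\ge(1-4\varepsilon)q$ for all $v\in U$.

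By (5) and (6), $|U|\ge N$. Let $T_i$ consist of $N$ vertices of $U$ with the largest coefficients in $a^i$, and let $\theta_i$ be the least of these coefficients. Form $R_0$ by choosing each vertex of $U$ independently with probability $p=q/(1+\varepsilon)$. By (7), with probability at least $1-2n^{-2}$,
$$|R_0\cap T_i|\le J+1\quad\text{and}\quad a^i(R_0\setminus T_i)\le q\,a^i(U\setminus T_i)+J\theta_i\quad\text{for all }i.\tag{8}$$
If (8) fails, let $R=\emptyset$. Otherwise, obtain $R$ from $R_0$ by deleting every vertex $v$ such that

- (a) $v$ forms a triple with a vertex of $S$ and a vertex of $R_0$, or
- (b) a triple assigned to $v$ by Lemma 6 is contained in $R_0$.

Given that $v\in R_0$, event (a) has probability at most $\kappa p\le\varepsilon$, and event (b) has probability at most $N\sqrt n\,p^2\le\varepsilon$. Since $p\ge p_0/4$, (5) gives
$$\Pr[v\in R]\ge(1-2\varepsilon)p-2n^{-2}\ge(1-3\varepsilon)p\ge(1-4\varepsilon)q.$$

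It remains to check that $a^i(S\cup R)\le b_i$. This is clear if $R=\emptyset$, so assume (8). The set $S\cup(R\cap T_i)$ is stable, by the definition of $U$ and the two deletion rules. By (6) and $|T_i|=N$, we can add to it $J+1$ further vertices of $T_i$, one at a time, keeping it stable. The resulting set $S'$ has at most $k+2J+2$ vertices, so $x^{S',q}\in C$. This vector equals $q$ on $U\setminus T_i$, except at fewer than $N$ vertices of $Z(S')$, each with coefficient at most $\theta_i$. Therefore
$$b_i\ge a^i(S)+a^i(R\cap T_i)+(J+1)\theta_i+q\,a^i(U\setminus T_i)-qN\theta_i .$$
Since $qN\le1$, (8) shows that the right-hand side is at least $a^i(S\cup R)$. □

**Theorem 5.** *There is an absolute constant $\gamma>0$ such that, for all large $n$, every triple system $H$ on $n$ vertices and every integer $1\le r\le n^{1/10}$,*
$$\max\{x(V):x\in\mathrm{cor}^r(P(H))\}\ \ge\ \frac{\gamma\,n^{3/4}}{r^{5/2}\ln n}.$$

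*Proof:* We have $(1-4\varepsilon)^r\ge1/2$ and $Q(\kappa,p_0)\subseteq P(H)$. By Lemma 7 and induction, for $0\le i\le r$,
$$\mathrm{cor}^i(P(H))\supseteq Q\big(\kappa-i(2J+2),\,(1-4\varepsilon)^ip_0\big).$$
For $i=r$, the set on the right contains $(p_0/2)\mathbf 1$. □

Phelps and Rödl [15] proved that, for infinitely many $n$, there is a triple system on $n$ vertices all of whose stable sets have size $O(\sqrt{n\ln n})$. The bound of Theorem 5 exceeds this size when $r$ is a small constant times $n^{1/10}/(\ln n)^{3/5}$. This proves Theorem 2.

## 5 The faces of the cube

In this section, $Q\subseteq[0,1]^n$ is compact and convex, and $F$ is a face of the cube of codimension $m$. After permuting and complementing variables, we write $x=(u,w)$ with $u\in\mathbb R^m$, so that $F$ is given by $u=0$.

We use the following consequence of compactness. Let $g$ and $d$ be affine functions, with $d\ge0$ on a compact set and $g<0$ at the points of that set where $d=0$. Then $g-\Lambda d<0$ on the whole set for all large $\Lambda$.

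The $m$ inequalities that define $F$ can be tilted so that they carry $m-1$ arbitrary constraints.

**Lemma 8.** *Let $m\ge1$, and let $g_1(w),\dots,g_{m-1}(w)$ be rational affine functions that are negative on $Q\cap F$. Then*
$$\mathrm{cor}(Q)\cap F\subseteq\mathrm{conv}\{(0,w):\ w\in\mathbb Z^{n-m},\ g_i(w)\le0,\ i=1,\dots,m-1\}.$$

*Proof:* Put $g_m(w)=\mathbf 1w-\beta-\sum_{i<m}g_i(w)$, where the integer $\beta>0$ is so large that $g_m<0$ on $F$. Choose an integer $\Lambda>0$ such that $g_i(w)\le\Lambda\mathbf 1u$ on $Q$ for all $i\le m$. Choose a rational $\epsilon>0$ such that $\epsilon\beta<1$, and such that $\epsilon|g_i(w)|<1$ for all $i$ whenever $w\ge0$ and $\mathbf 1w\le\beta$. Consider
$$C=\{(u,w):\ w\ge0,\ \ u_i+\epsilon\Lambda\mathbf 1u\ge\epsilon g_i(w),\ i=1,\dots,m\}.$$
This set contains $Q$. Its matrix is block triangular, with nonsingular diagonal blocks $I$ and $I+\epsilon\Lambda\mathbf 1\mathbf 1^{\top}$. So $C$ is a simplicial cone. Adding its last $m$ inequalities gives
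$$(1+\epsilon\Lambda m)\,\mathbf 1u\ge\epsilon(\mathbf 1w-\beta)>-1.\tag{9}$$
Hence every integer point of $C$ has $\mathbf 1u\ge0$. A point of $C_I\cap F$ is therefore a convex combination of integer points of $C$ with $\mathbf 1u=0$.

For such a point, (9) gives $\mathbf 1w\le\beta$. Then $u_i\ge\epsilon g_i(w)>-1$ for every $i$. It follows that $u\ge0$, so $u=0$, and so $g_i(w)\le0$. □

Call $Q$ *$k$-exact* if $Q\cap F=(Q\cap F)_I$ for every face $F$ of the cube of codimension $k$. Every $Q$ is $n$-exact, and $Q$ is 0-exact when $Q=Q_I$.

**Lemma 9.** *Let $Q$ be $k$-exact, and let $1\le\ell\le k$. If $2^\ell\le k-\ell-1$ or $\ell=1$, then $\mathrm{cor}(Q)$ is $(k-\ell)$-exact.*

*Proof:* Let $F$ have codimension $m=k-\ell$. Let $cw\le\delta$ be an inequality with integer data that is valid for $(Q\cap F)_I$. This includes $0\le-1$ if that set is empty. We must show that it is valid for $\mathrm{cor}(Q)\cap F$.

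For $\sigma\in\{0,1\}^\ell$, define on the first $\ell$ coordinates of $w$ the function
$$d_\sigma(w)=\sum_{j:\sigma_j=0}w_j+\sum_{j:\sigma_j=1}(1-w_j).$$
The equation $d_\sigma=0$ defines in $F$ a face of the cube of codimension $k$, so $cw\le\delta$ holds on its intersection with $Q$. Hence, for a large integer $\Lambda>0$, all the functions
$$g_\sigma(w)=cw-\delta-\tfrac12-\Lambda d_\sigma(w)$$
are negative on $Q\cap F$. For any integral $w$, some $d_\sigma(w)$ is at most 0: take $\sigma_j=1$ exactly when $w_j\ge1$. Thus every integral solution of the inequalities $g_\sigma\le0$ satisfies $cw\le\delta$. If $2^\ell\le m-1$, Lemma 8 completes the proof, with functions repeated if necessary.

Let $\ell=1$. For a large integer $\Lambda'$, the two inequalities $g_\sigma(w)\le\Lambda'\mathbf 1u$ are valid for $Q$. As above, their integer solutions satisfy $cw\le\delta+\Lambda'\mathbf 1u$. It suffices to see that $\mathrm{cor}(Q)$ lies in their integer hull. This is clear if their normals are independent. Otherwise, both inequalities bound the same primitive integral linear form, and their integer hull is the intersection of their separate integer hulls. □

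**Lemma 10.** *The corner rank of $Q$ is at most $\big(1+O(\frac{\log\log n}{\log n})\big)\,n/\log_2n$.*

*Proof:* For $k\ge4$, the value $\ell=\lfloor\log_2k\rfloor-1$ is allowed in Lemma 9, because $2^\ell\le k/2$ and $\ell+1\le k/2$. Start from $k=n$. While $k\ge n/(\log_2n)^2$, each round lowers $k$ by at least $\log_2n-2\log_2\log_2n-2$. After that, at most $n/(\log_2n)^2$ rounds with $\ell=1$ reach $k=0$. □

## 6 The largest corner rank

To match Lemma 10, we track an entropy-like function and show that a round costs only about $\ln n$. Let $n$ be large, and put
$$L=\ln\ln n,\qquad D=\ln n+\ln\ln n.$$
Let $\psi$ be the function on $[0,1]$ with $\psi(1/2)=0$ whose derivative at $y$ is $\ln\frac y{1-y}$ truncated to $[-L,L]$. It is convex and continuously differentiable. Integration gives
$$\psi(0)=\psi(1)=\ln2-\ln(1+e^{-L})\ge\ln2-1/\ln n.\tag{10}$$
Define $\Psi(x)=\sum_i\psi(x_i)$ and $K_t=\{x\in[0,1]^n:\Psi(x)\le t\}$.

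For $x\in(0,1)$ and $y\in[0,1]$, let $\mathrm{kl}(y,x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x}$. The function $y\ln y+(1-y)\ln(1-y)-\psi(y)$ is convex, and so
$$\psi(y)\le\psi(x)+\psi'(x)(y-x)+\mathrm{kl}(y,x).\tag{11}$$
For vectors, $\mathrm{kl}(y,x)$ denotes the sum over the coordinates. We write $\mu_y$ for the product measure on 0/1 vectors with mean $y$.

We use the Berry–Esseen theorem [3] in the following form. Consider a sum of independent centered random variables, each bounded by $L$ in absolute value, with total variance $\sigma^2>0$. The probability that it lies in a given interval differs by at most $2L/\sigma$ from that of a centered normal variable of variance $\sigma^2$. As in Bahadur and Ranga Rao [2], we combine this with exponential tilting. The point of the next lemma is that conditioning on a thin slab costs almost nothing.

**Lemma 11.** *Let $x\in(0,1)^d$, $a\in[-L,L]^d$ and $\phi(y)=a(y-x)$. Let $W=\{z\in\{0,1\}^d:|\phi(z)|\le10L\}$. Suppose that an affine function $g$ is non-positive on*
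$$Y=\{y\in[0,1]^d:\ \mathrm{kl}(y,x)\le D,\ \phi(y)\le10L\}.$$
*Then $\mu_x(W)>0$ and*
$$\mu_x(W\cap\{g>0\})\le e^{-D}\big(12+\sqrt{2D}\big)\,\mu_x(W).$$

*Proof:* Let $\sigma_y^2=\sum_ia_i^2y_i(1-y_i)$ be the variance of $\phi$ under $\mu_y$. We first claim that
$$\mu_x(W)\ge\frac L{\sigma_x+2L}\qquad\text{and}\qquad\sigma_y\,\mu_y(W)\le10L\quad\text{for all }y.\tag{12}$$
If $\sigma_x\le5L$, Chebyshev's inequality gives $\mu_x(W)\ge3/4$. Otherwise, we use that the standard normal measure of $[-\xi,\xi]$ is at least $0.47\xi$ for $0\le\xi\le2$. The Berry–Esseen theorem then gives $\mu_x(W)\ge(4.7-2)L/\sigma_x$. For $\sigma_y>0$, the same theorem gives $\mu_y(W)\le(20/\sqrt{2\pi}+2)L/\sigma_y\le10L/\sigma_y$. This proves (12).

Next, relative entropy dominates squared Hellinger distance, so
$$\Big(\sqrt{x_i(1-x_i)}-\sqrt{y_i(1-y_i)}\Big)^2\le2\big(\sqrt{x_i}-\sqrt{y_i}\big)^2+2\big(\sqrt{1-x_i}-\sqrt{1-y_i}\big)^2\le2\,\mathrm{kl}(y_i,x_i).$$
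By the triangle inequality, $\sigma_x\le\sigma_y+L\sqrt{2D}$ whenever $\mathrm{kl}(y,x)\le D$. For such $y$, (12) yields
$$\frac{\mu_y(W)}{\mu_x(W)}\le\frac{\mu_y(W)\,(\sigma_y+L\sqrt{2D}+2L)}L\le12+\sqrt{2D}.\tag{13}$$

Since $\phi(x)=0<10L$, Lagrangian duality gives $\rho\ge0$ such that $\tilde g=g-\rho(\phi-10L)$ is non-positive at every $y\in[0,1]^d$ with $\mathrm{kl}(y,x)\le D$. On $W$ we have $\tilde g\ge g$. For $\tau\ge0$, the probability measure proportional to $e^{\tau\tilde g(z)}\mu_x(z)$ is a product measure $\mu_{y(\tau)}$. As $\tau\to\infty$, $\tilde g(y(\tau))$ tends to the maximum of $\tilde g$ on $\{0,1\}^d$.

If $\mathrm{kl}(y(\tau),x)<D$ for all $\tau$, this maximum is at most 0, and $W\cap\{g>0\}$ is empty. Otherwise, by continuity, some $y=y(\tau)$ has $\mathrm{kl}(y,x)=D$. Then $\tilde g(y)\le0$ and
$$\ln\frac{\mu_y(z)}{\mu_x(z)}=D+\tau\big(\tilde g(z)-\tilde g(y)\big),$$
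because the two sides differ by a constant and have the same mean under $\mu_y$. The right-hand side is at least $D$ on $W\cap\{g>0\}$. Hence $\mu_x(W\cap\{g>0\})\le e^{-D}\mu_y(W)$, and (13) completes the proof. □

**Lemma 12.** *Let $n$ be large, $s=D+20L$ and $t\ge0$. If a polyhedron $C$ defined by $n$ inequalities contains $K_{t+s}$, then $K_t\subseteq\mathrm{conv}(C\cap\{0,1\}^n)$.*

*Proof:* Given $c\in\mathbb R^n$, we must find $z\in C\cap\{0,1\}^n$ with $cz\ge cy$ for all $y\in K_t$. Let $x$ maximize $cx$ over $K_{t+10L}$. If $x$ is integral, take $z=x$.

Otherwise, let $F$ be the smallest face of the cube containing $x$. Since $\Psi(\frac12\mathbf 1)<t+10L$, there is $\lambda\ge0$ such that $x$ maximizes $cy-\lambda\Psi(y)$ over the cube and $\lambda(\Psi(x)-t-10L)=0$. Thus
$$cy\le cx-10\lambda L\quad\text{for all }y\in K_t,\tag{14}$$
and $c_i=\lambda\psi'(x_i)$ for every fractional coordinate $x_i$.

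Apply Lemma 11 on $F$, with $a_i=\psi'(x_i)$. By (11), every $y\in Y$ has $\Psi(y)\le t+10L+10L+D$, so $Y\subseteq C$. Hence the points of $W$ that violate some inequality of $C$ carry at most the fraction
$$ne^{-D}\big(12+\sqrt{2D}\big)=\frac{12+\sqrt{2D}}{\ln n}<1$$
of the measure $\mu_x(W)$. So there is a point $z\in W\cap C$. It satisfies $cz=cx+\lambda\phi(z)\ge cx-10\lambda L$, and (14) gives the result. □

We can now state a more precise form of Theorem 3. The extremal example is the polytope of [7],
$$P_n=\{x\in[0,1]^n:\ \|x-z\|_1\ge1/2\text{ for all }z\in\{0,1\}^n\}.$$

**Theorem 6.** *The corner rank of $P_n$, and the largest corner rank of a rational polytope in $[0,1]^n$, are both*
$$\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\frac n{\log_2n}.$$

*Proof:* The upper bound is Lemma 10. Let $T=n\psi(1)-L$. The function $\Psi$ is $L$-Lipschitz for the $\ell_1$-norm and equals $n\psi(1)$ at every vertex of the cube, so $K_T\subseteq P_n$. By Lemma 12 and induction, $\mathrm{cor}^r(P_n)\supseteq K_{T-rs}\ne\emptyset$ whenever $rs\le T$. Since $P_n$ has no integer point, its corner rank exceeds $T/s$. By (10),
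$$\frac Ts\ge\frac{n\ln2-n/\ln n-\ln\ln n}{\ln n+21\ln\ln n}.\qquad\square$$

The lower bounds in Theorems 5 and 6 remain valid if each round is restricted to feasible bases or to facet-defining inequalities, since this only weakens the operator. We do not know whether, under either restriction, a bounded number of rounds suffices for the stable set problem in graphs.
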